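# The Size of Optimally Robust Convolutional Residual Networks: Sharp Rates in Euclidean Space and on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Larger networks resist adversarial perturbations better, even when smaller ones are equally accurate on clean data. We determine how large a network must be to come within $\varepsilon$ of the smallest possible adversarial risk at a fixed Euclidean radius. Suppose the inputs have a bounded density on a $d$-dimensional manifold in $\mathbb R^D$ whose reach exceeds the radius. Up to logarithmic factors, regression takes $\varepsilon^{-(d+1)/2}+D\varepsilon^{-d/4}$ finite-precision parameters, and binary classification takes $\varepsilon^{-(d-1)/2}+D\varepsilon^{-(d-1)/4}$. The upper bounds assume nothing about the labels and are attained by convolutional residual networks. The lower bounds hold for noiseless linear labels, which one neuron fits exactly. Smoother manifolds lower the second exponent, again sharply. Once the radius attains the reach, no finite class of predictors suffices. On a hypercube we also obtain the sharp rate for arbitrary real weights at every depth.

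## 1 Introduction

Adversarial robustness improves with the size of a neural network (Madry et al., 2018), and it keeps improving after clean accuracy has levelled off. In the CIFAR-10 experiments of H. Liu et al. (2022), natural accuracy is held near 80%, while robust accuracy climbs from 34% to 55% as a residual network becomes wider and deeper.

Approximation theory has addressed this phenomenon through smoothness. H. Liu et al. (2022) show that convolutional residual networks (ConvResNets) approximate a Sobolev target together with its gradient, on a hypercube or a manifold. They then bound the adversarial risk by the natural risk plus a term proportional to the perturbation radius. That term does not vanish as the network grows. Moreover, the best robust predictor generally differs from the target and can be discontinuous. Their theory therefore leaves open what size is sufficient for optimal robustness, and what size is necessary.

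In this paper we answer both questions. We compare a network with the *adversarial Bayes risk*, the infimum of the adversarial risk over all measurable predictors, at the same radius.

**Theorem 1 (informal).** *Fix a radius $\delta>0$. Consider inputs with a bounded density and arbitrary labels. Up to logarithmic factors, the following is sufficient, and in the worst case necessary, to come within $\varepsilon$ of the adversarial Bayes risk.*

- *(Euclidean) On $[0,1]^D$, the number $S$ of real parameters and the depth $L\le S$ satisfy*
$$SL\approx\varepsilon^{-\frac{D+1}2}\ \text{ for regression},\qquad SL\approx\varepsilon^{-\frac{D-1}2}\ \text{ for classification}.$$
- *(Manifold) On a $d$-dimensional $C^\beta$ manifold in $\mathbb R^D$ with reach $\tau>\delta$, the number $S$ of parameters of logarithmic precision satisfies*
$$S\approx\varepsilon^{-\frac{d+1}2}+D\varepsilon^{-\frac d{2\beta}}\ \text{ for regression},\qquad S\approx\varepsilon^{-\frac{d-1}2}+D\varepsilon^{-\frac{d-1}{2\beta}}\ \text{ for classification},$$
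*with constants independent of $D$. If $\delta\ge\tau$, no such bound exists.*

*The matching lower bounds hold even when the label is an affine function, or a threshold, of one input coordinate.*

The smoothness of the target does not appear in these rates. In the worst case, a linear target costs as much as an arbitrary one. What the network has to store is the geometry of the inputs.

The term containing $D$ shows that robustness requires overparameterization in the ambient dimension, even for low-dimensional data. Bubeck and Sellke (2021) found a factor $D$ for Lipschitz interpolation of noisy labels on isoperimetric data. Here it arises at the population level, with no label noise, no Lipschitz constraint and fixed intrinsic dimension.

**Related work.** Approximation with control of derivatives or Lipschitz constants is studied by Gühring et al. (2020), H. Liu et al. (2022), Li and Yang (2026) and Shi et al. (2026). Nagler and Langer (2026) give optimal rates for function values on low-dimensional sets. All of these approximate a target that is assumed smooth.

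The closest work on robust model size is Li et al. (2022); see also Nakkiran (2019). For two classes at distance $2\delta+t$ in a hypercube, Li et al. construct robust networks of size $\widetilde O(t^{-D})$. They prove a lower bound $\exp(\Omega(D))$ even for linearly separable data, and bounds of the form $\exp(\Theta(d))$ on manifolds. At fixed $\delta$ and polylogarithmic depth, our construction lowers their exponent $D$ to $(D-1)/2$. We also treat overlapping classes and regression, and identify the cost of the ambient dimension. To our knowledge, sharp size exponents for the adversarial Bayes risk were not known in any of these settings.

The adversarial Bayes risk has been characterized by optimal transport (Bhagoji et al., 2019; Pydi and Jog, 2020) and by pairs of separated sets (Yang et al., 2020). We use both viewpoints. Khoury and Hadfield-Menell (2018) connect robustness with reach and nearest neighbors, and Bhattacharjee and Chaudhuri (2020) prove robust consistency of pruned nearest-neighbor rules. Statistical rates under smoothness assumptions appear in C. Liu et al. (2023), Peng and Yang (2025) and Zhang et al. (2026).

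Our proofs adapt several classical ideas. The exponent $(d-1)/2$ and the use of a net of point–normal pairs come from polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975). We count such pairs with the parametrization of Minty (1962). Our compression of the first layer follows the principle of sparse grids (Bungartz and Griebel, 2004). The Euclidean construction uses bit extraction (Bartlett et al., 2019) and medians of shifted grids (Lu et al., 2021; Siegel, 2023). Our flat hard instances for classification are related to those of Li et al. (2022), and perturbing a manifold by bumps is standard in manifold estimation (Aamari and Levrard, 2019).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for the closed ball in $\mathbb R^D$, and $A^r$ for the closed $r$-neighborhood of $A$ in $\mathbb R^D$. The distance to the empty set is infinite. The function $\operatorname{clip}$ truncates to $[0,1]$. Positive constants $c,C$ may change from line to line. They depend only on $D,\delta,H$ in the Euclidean case, and only on $d,\beta,\delta,\tau,H$ in the manifold case, where $H$ is the bound in our assumptions. The symbols $O,\asymp$ hide such constants, and $\widetilde O$ also hides powers of $\log(1/\varepsilon)$. Throughout, $0<\varepsilon\le c$.

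## 2 Preliminary

### 2.1 Adversarial Risk

A *predictor* is a Borel function $f:\mathbb R^D\to[0,1]$.

**Definition 1 (Adversarial risk).** For a distribution of $(X,Y)$ and a Borel loss $\ell$, let
$$R(f)=\mathbb E\sup_{z\in B_\delta(X)}\ell(f(z),Y),\qquad R^*=\inf_fR(f),\qquad \mathcal E(f)=R(f)-R^*.$$
A class $\mathcal G$ of predictors is *$\varepsilon$-sufficient* for a family of distributions if each of them admits some $g\in\mathcal G$ with $\mathcal E(g)\le\varepsilon$.

The supremum is universally measurable, so $R(f)$ is well defined. The adversary may move in every ambient direction, including off the data manifold.

**Assumption 1.** The task is one of the following.

- *Regression:* each $\ell(\cdot,y):[0,1]\to[0,1]$ is 1-Lipschitz and quasi-convex.
- *Classification:* $Y\in\{0,1\}$ and $\ell(v,y)=\mathbf 1\{|v-y|\ge1/2\}$.

Our lower bounds concern the *standard losses*: $|v-y|$, $(v-y)^2/2$ and the classification loss. A regression distribution is *linear* if $Y\in[0,1]$ is an affine function of $X_1$. A classification distribution is *linear* if $Y$ is a threshold function of $X_1$ and $R^*=0$.

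### 2.2 Convolutional Residual Networks

We use the architecture of H. Liu et al. (2022). The input $x$ is padded with zero channels to a matrix $Z=[x,0,\dots,0]$. A layer maps $Z$ to $\operatorname{ReLU}(\mathcal W*Z+B)$, where
$$(\mathcal W*Z)_{ij}=\sum_{k,l}\mathcal W_{jkl}Z_{i+k-1,l}$$
and rows beyond $D$ are zero. A residual block adds a composition of layers to its input. The output is an affine function of the last matrix, clipped to $[0,1]$. The *size* is the number of nonzero parameters, and the *depth* is the total number of layers.

It is convenient to work with *ReLU networks* on arbitrary directed acyclic graphs. The two models simulate each other as follows.

A ReLU network of size $S$ and depth $L$ is a ConvResNet of size $O(S+D)$ and depth $L+D$, with filters of size two. The first block writes the positive and negative parts of $x$ into fresh channels. Each of the next $D-1$ blocks writes copies shifted by one row, so that the first row contains the whole input. Each later block writes one layer of neurons into fresh channels. With filters of size $D$, one block does all the copying.

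Conversely, unrolling the convolutions and the additions turns a ConvResNet of size $S$ and depth $L$ into a ReLU network of size $O(DS)$ and depth $O(L)$.

## 3 Approximation in Euclidean Space

We begin with the hypercube, where the dimension is treated as a constant.

**Assumption 2.** We have $D\ge2$ and $0<\delta\le1/10$. The input $X$ lies in $[0,1]^D$ and has a density bounded by $H$.

Set $N_0=\varepsilon^{-(D+1)/2}$ for regression and $N_0=\varepsilon^{-(D-1)/2}$ for classification.

**Theorem 2.** *Under Assumptions 1 and 2, for every integer $1\le L\le\sqrt{N_0}$ there is a ConvResNet $g$ of depth $\widetilde O(L)$ and size $\widetilde O(N_0/L)$ with $\mathcal E(g)\le\varepsilon$.*

**Theorem 3.** *Take a standard loss and $H\ge2\delta^{-D}$. Suppose the ConvResNets, or the ReLU networks, of size at most $S\ge2$ and depth at most $L$, with arbitrary real weights, are $\varepsilon$-sufficient for the linear distributions satisfying Assumption 2. Then*
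$$SL\,\log S\,\log(1/\varepsilon)\ge cN_0 .$$

**Size and depth.** Up to logarithms, the worst-case excess adversarial risk is $(SL)^{-2/(D+1)}$ for regression and $(SL)^{-2/(D-1)}$ for classification. The useful depth is at most the size, so the best size over all depths is $\sqrt{N_0}$ up to logarithms.

**Robustness at fixed accuracy.** Every distribution in Theorem 3 has zero natural risk for a network with $O(1)$ parameters. The entire lower bound is therefore a cost of robustness.

## 4 Approximation on Manifold

We now let the data lie on a low-dimensional manifold and track the dependence on $D$.

**Definition 2 (Reach; Federer, 1959).** The reach of a closed set $\mathcal M$ is the supremum of all $r$ such that every point at distance less than $r$ from $\mathcal M$ has a unique nearest point in $\mathcal M$.

**Assumption 3.** Let $d,\beta\ge2$ be integers. The set $\mathcal M\subset B_H(0)$ is a compact $d$-dimensional $C^\beta$ submanifold of $\mathbb R^D$ without boundary, not necessarily connected. Its volume is at most $H$ and its reach is at least $\tau$.

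If $\beta\ge3$, each $o\in\mathcal M$ also admits a $C^\beta$ map $\psi_o$ from the closed unit ball of $\mathbb R^d$ to $\mathcal M$ with the following properties. We have $\psi_o(0)=o$, and the derivatives of orders $1,\dots,\beta$ have operator norm at most $H$. Every $x\in\mathcal M\cap B_{1/H}(o)$ equals $\psi_o(w)$ for some $|w|\le H|x-o|$.

**Assumption 4.** The input $X$ lies on $\mathcal M$ and has a density bounded by $H$ with respect to volume.

Set
$$N=\begin{cases}\varepsilon^{-(d+1)/2}+D\varepsilon^{-d/(2\beta)}&\text{for regression},\\ \varepsilon^{-(d-1)/2}+D\varepsilon^{-(d-1)/(2\beta)}&\text{for classification}.\end{cases}$$

**Theorem 4.** *Let $\delta<\tau$. Under Assumptions 1, 3 and 4, there is a ReLU network $g$ of size $\widetilde O(N)$ and depth $O(\log(1/\varepsilon))$, with $O(\log(D/\varepsilon))$ bits per parameter, such that $\mathcal E(g)\le\varepsilon$. It is also a ConvResNet of size $\widetilde O(N)$ and depth $D+O(\log(1/\varepsilon))$.*

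In the next two theorems the manifold ranges over all those allowed by Assumption 3, and $H$ is sufficiently large in terms of $d,\beta,\delta,\tau$.

**Theorem 5.** *Take a standard loss, $\delta<\tau$ and $D\ge d+2$. Every class that is $\varepsilon$-sufficient for the linear distributions satisfying Assumptions 3 and 4 has at least $\exp(cN)$ members. In particular, for ConvResNets or ReLU networks of any depth, with size at most $S$ and $b$ bits per parameter,*
$$S\,(b+\log(SD))\ge cN .$$

**Theorem 6.** *Take a standard loss, $\delta\ge\tau$ and $D\ge d+1$. For every finite class $\mathcal G$, some distribution satisfying Assumptions 3 and 4 has $R^*=0$ and $R(g)\ge1/64$ for all $g\in\mathcal G$.*

**Two regimes.** For regression, Theorems 4 and 5 give a worst-case excess risk of
$$\max\{(D/S)^{2\beta/d},\ S^{-2/(d+1)}\}$$
up to logarithms. When $\beta=2$, the ambient term dominates until $S$ is of order $D^{2(d+1)/(d+2)}$. For classification the crossover is at order $D^2$.

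**The role of the reach.** When $\delta<\tau$, every chord of length $2\delta$ has a substantial tangential component. Points on the verge of conflicting with another class then lie near a hypersurface of $\mathcal M$. When $\delta\ge\tau$, two whole sheets of the manifold can be on the verge of conflict, and arbitrarily fine details carry constant probability.

## 5 Proof Sketch

Complete proofs are in Appendices A–E.

### 5.1 Proof Sketch of Theorems 2 and 4

**Step 1: Reduction to separated sets.** We slice a nearly optimal predictor at about $1/\varepsilon$ levels for regression, and at one level for classification. Each level yields two sets at distance at least $2\delta$. Widening this gap by $\varepsilon$ costs $O(\varepsilon)$ in risk.

**Step 2: Prototypes.** The sets can be irregular, but their $\delta$-neighborhoods are unions of round balls. A nearest-neighbor rule with $O(\varepsilon^{-(d-1)/2})$ prototypes separates the neighborhoods. On the hypercube, a single bisecting hyperplane suffices in each cell of diameter about $\sqrt\varepsilon$.

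**Step 3: Network implementation.** On the hypercube, we store the hyperplanes in a table and read it by bit extraction. On a manifold, storing each prototype would cost $D$ parameters. We replace the prototypes by cheaper vectors with error $\sqrt\varepsilon$ in norm, but only $\varepsilon$ in their inner products with other prototypes.

**Step 4: Error estimation.** A comparison between two prototypes is close only when the perturbed input is near their midpoint. There the smaller of the two errors applies.

### 5.2 Proof Sketch of Theorems 3, 5 and 6

We encode a word in the positions of small pieces of the support. Pieces from two different words conflict more strongly than pieces from the same word, so no predictor is nearly optimal for both.

Tangential shifts of order $\varepsilon$ store one bit per site and give the first term of $N$. A normal bump of width $r$ and height $r^\beta$ changes the length of a long chord by about $r^{2\beta}$. Its direction stores order $D$ bits, and $r^{2\beta}\asymp\varepsilon$ gives the second term.

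## 6 Conclusion

We have determined, up to logarithmic factors, the network size needed to approach the adversarial Bayes risk. It is governed by the intrinsic dimension, the ambient dimension and the regularity of the data manifold, and it is the same for linear and arbitrary labels.

The results are worst-case statements for Euclidean perturbations at a fixed radius. The hard instances have piecewise constant densities, and the constants may be very large in $d$. We have not treated $\ell_\infty$ perturbations, training algorithms, or the benefit of depth with unlimited precision on manifolds.

# Appendix

## A Geometric Facts and a Common Reduction

Let $P_x$ be the orthogonal projection onto the tangent space $T_x\mathcal M$, and let $P_x^\perp=I-P_x$. Assumption 3 gives the following facts.

- **(G1)** $|P_x^\perp(x'-x)|\le|x'-x|^2/(2\tau)$ for $x,x'\in\mathcal M$ (Federer, 1959, Theorem 4.18).
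- **(G2)** $\|P_x-P_{x'}\|\le|x-x'|/\tau$ (Boissonnat et al., 2019).
- **(G3)** For $0<h\le1$, an $h$-separated subset of $\mathcal M$ has at most $Ch^{-d}$ points. This follows from the lower bound on volumes of small balls in Niyogi et al. (2008, Lemma 5.3).
- **(G4)** Each $o\in\mathcal M$ has a linear subspace $E_o$ of dimension at most $C$ such that $\operatorname{dist}(x,E_o)\le C|x-o|^\beta$ for all $x\in\mathcal M$.

For (G4) with $\beta=2$, take the span of $o$ and $T_o\mathcal M$ and use (G1). For $\beta\ge3$, take the span of the Taylor coefficients of $\psi_o$ of order below $\beta$. Taylor's theorem handles $|x-o|\le1/H$, and the bound $|x|\le H$ handles the remaining points.

For $A\subset\mathcal M$ and a constant $\kappa\ge1/\tau$, define
$$\mathcal N_\kappa(A)=\{(x,\nu):x\in A,\ \nu\in T_x\mathcal M,\ |\nu|=1,\ \langle\nu,x'-x\rangle\le\kappa|x'-x|^2\text{ for all }x'\in A\},$$
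with the metric $|x-x'|+|\nu-\nu'|$. All lemmas are proved in Appendix E.

**Lemma 1.** *(i) For $0<h\le1$, an $h$-separated subset of $\mathcal N_\kappa(A)$ has at most $C_\kappa h^{1-d}$ elements.*

*(ii) Suppose $x$ is a nearest point of $A$ to $z\in\mathbb R^D$, with $|z-x|\le2\tau$ and $|P_x(z-x)|\ge a>0$. Let $\nu$ be the direction of $P_x(z-x)$. Then $(x,\nu)\in\mathcal N_{2/a}(A)$.*

**Lemma 2.** *Let $\delta<\tau$. For every $A\subset\mathcal M$ and $\delta/2\le s\le s'\le\delta+\tau$,*
$$\operatorname{vol}\{x\in\mathcal M:s\le\operatorname{dist}(x,A)\le s'\}\le C(s'-s).$$

Lemma 2 also applies, with $\tau=1$, inside $[-1,2]^D$. Indeed, this cube is a flat piece of a smooth closed hypersurface of reach at least one in $\mathbb R^{D+1}$.

Let $\mathcal X$ denote $[0,1]^D$ in Theorem 2 and $\mathcal M$ in Theorem 4. For small $t>0$, set $q=1$ in classification. In regression, let $q$ be the least power of two with $q\ge1/t$.

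**Lemma 3.** *There are closed subsets $U_1\supset\dots\supset U_q$ and $V_1\subset\dots\subset V_q$ of $\mathcal X$, with $\operatorname{dist}(U_k,V_k)\ge2\delta+3t$, such that $\mathcal E(g)\le Ct$ for every predictor $g$ satisfying*
$$\#\{k:x\in U_k\}\le q\,g(z)\le\#\{k:x\notin V_k\}\qquad(x\in\mathcal X,\ z\in B_\delta(x)).\tag{1}$$

For both upper bounds we take $t=c\varepsilon$ and construct a network satisfying (1).

## B Proof of Theorem 2

Put $\delta'=\delta+t$, so that $\operatorname{dist}(U_k,V_k)\ge2\delta'+t$. Put $h=\sqrt{\delta t}/10$.

**Step 1: One hyperplane per cell.**

**Lemma 4.** *Let $U,V$ be nonempty closed sets at distance at least $2\delta'+t$. Let $p\in U$ and $p'\in V$ be nearest points to some $z_0$. Then $|z-p'|^2-|z-p|^2\ge\delta t$ for every $z\in U^{\delta'}\cap B_h(z_0)$.*

Partition $[-1,2]^D$ into equal dyadic cubes of diameter in $(h/2,h]$. To a level $k$ and a cube with center $z_0$, assign a record as follows.

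- If $\operatorname{dist}(z_0,U_k)>\delta'+h$, the record is the constant 0.
- If $\operatorname{dist}(z_0,U_k)<\delta'-h$, it is the constant 1.
- Otherwise it is the affine test $|z-p'|^2-|z-p|^2\ge0$ of Lemma 4 for $(U_k,V_k)$, or the constant 1 if $V_k$ is empty.

The margin in Lemma 4 allows us to round the coefficients to $O(\log(1/t))$ bits. By that lemma and its version with $U,V$ exchanged, the records define a test $\chi_k$ equal to 1 on $U_k^{\delta'}$ and to 0 on $V_k^{\delta'}$.

**Step 2: A small table.** Cubes of the third type lie in a shell of width $4h$. By Lemma 2 there are $O(h^{1-D})$ of them per level. A cube of the first type is never adjacent to one of the second type, and there are $O(h^{1-D})$ rows of cubes.

In lexicographic order of level and cube, the record therefore changes $O(qh^{1-D})=O(N_0)$ times. Store the positions of these changes and the new records in a sorted table of $n=\widetilde O(N_0)$ bits. Binary search then evaluates $\chi_k(z)$ at any point $z$ with $O(\log(1/t))$ binary digits.

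Set $\chi_0=1$ and $\chi_{q+1}=0$. A second binary search finds $k(z)\in\{0,\dots,q\}$ with $\chi_{k(z)}(z)=1$ and $\chi_{k(z)+1}(z)=0$. This does not require the tests to be monotone in $k$. Since the sets are nested, $z\in U_k^{\delta'}$ implies $k(z)\ge k$, and $z\in V_k^{\delta'}$ implies $k(z)<k$. Hence $k(z)/q$ satisfies the inequalities in (1) whenever $|z-x|\le\delta'$.

**Step 3: Network implementation.** This procedure is a Boolean circuit of size $\widetilde O(1)$, some of whose gates read one bit of the table. ReLU units implement ordinary gates exactly.

For a read, split the table into blocks of $L$ bits and encode a block as $w=\sum_{l=1}^L2b_l4^{-l}$. A piecewise linear function with $O(n/L)$ parameters maps the block index to $w$. The recursion $b=\operatorname{clip}(4w-1)$, $w\leftarrow4w-2b$ produces the bits in order. The sum $\sum_l\operatorname{ReLU}(b_l-|j-l|)$ selects bit $j$. Each read has depth $O(L)$ and size $O(n/L+L)=\widetilde O(N_0/L)$.

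**Step 4: Real inputs.** Take a dyadic mesh $\mu\asymp t$ with $\mu\sqrt D\le t$. Successive comparisons by steep ramps round a coordinate down to this mesh and output its digits, using $O(\log(1/t))$ parameters. The result is exact unless the coordinate lies within $\mu/(8D)$ below a mesh point.

Run the construction on the $2D+1$ inputs $z+\frac{j\mu}{2D+1}(1,\dots,1)$, $0\le j\le2D$. Each coordinate spoils at most one run. For $z\in B_\delta(x)$, at least $D+1$ runs therefore evaluate $k(\cdot)/q$ at a point within $t$ of $z$, and their outputs obey (1). So does the median of all the outputs, which a network of constant size computes. Lemma 3 and Section 2.2 complete the proof. ∎

## C Proof of Theorem 4

**Step 1: Prototypes.**

**Lemma 5.** *Let $\delta<\tau$ and $0<t\le c$. Every nonempty closed $U\subset\mathcal M$ has a subset $T(U)$ with the following properties.*

*(i) It has at most $Ct^{-(d-1)/2}$ points. For $0<s\le1$, its $s$-separated subsets have at most $Cs^{1-d}$ points.*

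*(ii) For every $z\in U^\delta$ there is $p\in T(U)$ such that every $p'\in\mathcal M$ with $\operatorname{dist}(p',U)\ge2\delta+t$ satisfies*
$$G:=|z-p'|^2-|z-p|^2\ge\delta t,\qquad \Big|z-\frac{p+p'}2\Big|^2\le2G.\tag{2}$$

Let $T$ be the union of all the sets $T(U_k)$ and $T(V_k)$, with $T(\emptyset)=\emptyset$. Their sizes sum to at most $Cqt^{-(d-1)/2}$. Set $d_*=d$ in regression and $d_*=d-1$ in classification. Every $s$-separated subset of $T$ has at most $Cs^{-d_*}$ points, by (G3) in the first case and by Lemma 5(i) in the second.

**Step 2: Compression.**

**Lemma 6.** *For such a set $T$ and every integer $J\ge1$, there are vectors $\tilde p$, $p\in T$, with*
$$|\tilde p-p|\le C2^{-\beta J},\qquad|\langle\tilde p-p,p'\rangle|\le CJ4^{-\beta J}\qquad(p,p'\in T).\tag{3}$$
*The map $z\mapsto(\langle z,\tilde p\rangle)_{p\in T}$ is a product of three matrices with entries bounded by $C$. Together they have at most $C(D2^{Jd_*}+J4^{Jd_*}+J\,\#T)$ nonzero entries.*

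Choose the least $J\ge1$ with $J4^{-\beta J}\le c_0t$, where $c_0$ is a small constant. Then $2^J=\widetilde O(t^{-1/(2\beta)})$. Since $\beta\ge2$, the number of nonzero entries is
$$\widetilde O\big(Dt^{-d_*/(2\beta)}+t^{-d_*/2}+qt^{-(d-1)/2}\big)=\widetilde O(N).$$

**Step 3: Error estimation.** Define the scores $s_p(z)=2\langle z,\tilde p\rangle-|p|^2$. Suppose $U_k$ and $V_k$ are nonempty. Let $z\in U_k^\delta$, take $p$ from Lemma 5(ii), and let $p'\in T(V_k)$. Then
$$s_p(z)-s_{p'}(z)=G+2\langle z,(\tilde p-p)-(\tilde p'-p')\rangle .$$
Split $z$ into $(p+p')/2$ and the remainder. Apply the second bound in (3) to the first part, and the first bound in (3), together with (2), to the remainder. The last term has absolute value at most
$$CJ4^{-\beta J}+C2^{-\beta J}\sqrt G\le Cc_0t+C\sqrt{c_0tG}\le G/2,$$
provided $c_0$ is small. Consequently
$$m_k(z)=\max_{p\in T(U_k)}s_p(z)-\max_{p'\in T(V_k)}s_{p'}(z)$$
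is at least $\delta t/2$ on $U_k^\delta$. By symmetry it is at most $-\delta t/2$ on $V_k^\delta$.

**Step 4: Network implementation.** The three matrices have bounded entries and dimensions polynomial in $D/t$. Rounding them and the biases $|p|^2$ to $O(\log(D/t))$ bits changes each score by at most $\delta t/8$ on $B_{H+\delta}(0)$. A margin of $\delta t/4$ remains.

Let $\Gamma$ be the least power of two with $\Gamma\ge2/(\delta t)$, and put $g_k=\operatorname{clip}(1/2+\Gamma m_k)$. If $U_k$ is empty use $g_k=0$, and if only $V_k$ is empty use $g_k=1$. In all cases $g_k=1$ on $U_k^\delta$ and $g_k=0$ on $V_k^\delta$. Thus $g=q^{-1}\sum_kg_k$ satisfies (1).

A linear unit is a difference of two ReLU units. A maximum of $n$ numbers has size $O(n)$ and depth $O(\log n)$. So $g$ has the stated size, depth and precision. Lemma 3 and Section 2.2 complete the proof. ∎

## D Proofs of Theorems 3, 5 and 6

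We use two standard results.

- *Gilbert–Varshamov bound.* For a finite alphabet $\Sigma$ with at least two symbols, there is a code $\Omega\subset\Sigma^m$ with $\log\#\Omega\ge\frac m{10}\log\#\Sigma$ whose words differ pairwise in at least $m/4$ places.
- *Stability of reach* (Federer, 1959, Theorem 4.19). Let $\Psi$ be a diffeomorphism of $\mathbb R^D$ such that $\Psi,\Psi^{-1},\nabla\Psi$ have Lipschitz constants $K_1,K_2,K_3$. It maps a set of reach at least $\tau_0$ to a set of reach at least $K_2^{-2}(K_1/\tau_0+K_3)^{-1}$.

Fix the boundary $\mathcal M_0$ of a smooth convex body in $\{x\in\mathbb R^{d+1}:x_{d+1}\le0\}$. We require reach at least $2\tau$ and a flat face containing $[-3\delta,7\delta]\times[-\delta,\delta]^{d-1}\times\{0\}$. A sufficiently large dilation of a smooth body with a flat face will do. We regard $\mathbb R^d\subset\mathbb R^{d+1}\subset\mathbb R^D$.

### D.1 Proof of Theorems 3 and 5

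**Step 1: Two families of distributions.** We first treat regression. Let $\eta=C_1\varepsilon$ with $C_1$ large, let $b_0=10^{-4}$, and put $Q_0=[0,b_0\eta]\times[0,r]^{d-1}$. The remaining parameters are given below, where $c_1$ is a small constant.

| | Family I | Family II |
|---|---|---|
| Alphabet $\Sigma$ | $\{0,1\}$ | unit vectors orthogonal to $\mathbb R^{d+1}$ with pairwise inner products at most $1/2$ |
| Length $\Delta$ | $2\delta-\eta/2$ | $\sqrt{4\delta^2-4\rho^2}$, with $\rho$ chosen so that $\Delta+\eta=\sqrt{4\delta^2-3\rho^2}$ |
| Width $r$ | $2\sqrt{\delta\eta}$ | $(\rho/c_1)^{1/\beta}$ |
| Shifts for $\sigma\in\Sigma$ | $u=u'=\sigma\eta e_1/2$ | $u=\rho\sigma,\ u'=-\rho\sigma$ |
| Box $Q$ | $Q_0$ | $[0,r]^d$ |
| Lattice | $4\eta\mathbb Z\times4r\mathbb Z^{d-1}$ | $4r\mathbb Z^d$ |

In Family II we have $\eta\asymp\rho^2\asymp r^{2\beta}$. A maximal choice of $\Sigma$ has $\log\#\Sigma\ge cD$, by the usual bound on the area of spherical caps.

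The *sites* are the $m$ lattice points in $[0,\delta/10]^d$. A word $\omega\in\Sigma^m$ assigns a symbol to each site. For a site $a$, with the shifts of its symbol, and for $x\in Q$, define
$$x_a^1=x+a-\Delta e_1+u,\qquad x_a^2=x+a+u',$$
$$x_a^3=x+a+\eta e_1+u',\qquad x_a^4=x+a+(\Delta+\eta)e_1+u .$$
As $x$ ranges over $Q$, these points sweep out four *pieces*. Give each piece density $\delta^{-d}$, adding densities on overlaps. The total mass $w$ of the pieces satisfies $c\le w<1$, with $c$ independent of $C_1$. Spread the remaining mass uniformly on the cube $[6\delta,7\delta]\times[0,\delta]^{d-1}$. The density is at most $2\delta^{-d}$. Set
$$Y=\theta(X_1+3\delta),\qquad\theta=1/(10\delta).$$

Family I lies on $\mathcal M_0$. With $d=D$ and $\delta\le1/10$, it also lies in a translate of the unit cube.

For Family II, fix $\chi\in C_c^\infty((-1,2)^{d+1})$ equal to 1 on $[0,3/2]^{d+1}$. Let $\pi$ be the projection onto $\mathbb R^{d+1}$, and define
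$$\Psi(z)=z+\rho\sum_a\sum_{i=-1}^1(-1)^{i+1}\chi\Big(\frac{\pi z-a-i\Delta e_1}r\Big)\omega_a .$$
The distribution is supported on flat parts of $\Psi(\mathcal M_0)$. Since $\pi\Psi=\pi$, the inverse of $\Psi$ subtracts the same sum. The bumps have disjoint supports, so the $k$-th derivative of $\Psi-\mathrm{id}$ has norm at most $Cc_1r^{\beta-k}$ for $k\le\beta$, independently of $D$. For small $c_1$, stability of reach shows that $\Psi(\mathcal M_0)$ has reach at least $\tau$. The rest of Assumption 3 follows, for large $H$, by composing fixed charts of $\mathcal M_0$ with $\Psi$.

**Step 2: An upper bound on the Bayes risk.** We claim that two points $v,v'$ in the pieces of one word satisfy
$$|v-v'|\le2\delta\ \Longrightarrow\ |v_1-v_1'|\le\Delta+b_0\eta.\tag{4}$$
Group the pieces into left (type 1), middle (types 2 and 3) and right (type 4). Within a group, first coordinates differ by at most $\delta/5$. The left and right groups are more than $2\delta$ apart. For adjacent groups there are three cases.

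- The sites differ in a coordinate other than the first. The points then differ by at least $3r$ in that coordinate, so $|v_1-v'_1|^2\le4\delta^2-9r^2\le\Delta^2$.
- The sites differ only in the first coordinate. Then $|v_1-v_1'|$ differs from $\Delta$ by at least $2\eta$ in Family I and at least $2r$ in Family II. Both exceed $2\delta-\Delta$, so $|v_1-v_1'|\le2\delta$ forces $|v_1-v_1'|<\Delta$.
- The sites coincide. In Family I, $|v_1-v_1'|$ is within $b_0\eta$ of $\Delta$ or of $\Delta+\eta$, and the second option exceeds $2\delta$. In Family II the normal components differ by $2\rho$, so $|v_1-v_1'|\le\Delta$.

This proves (4).

Write the loss as $\phi(|v-y|)$. At each $z$ within $\delta$ of the pieces, predict the midpoint of the range of their labels in $B_\delta(z)$. By (4), this has adversarial loss at most $\phi(\theta(\Delta+b_0\eta)/2)$ on the pieces. The $\delta$-neighborhood of the remaining cube is disjoint from that of the pieces, so its contribution is minimized separately.

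Let $g_\omega$ be a predictor with excess risk at most $\varepsilon$ for the word $\omega$. Let $e_\omega(x)$ be its average adversarial loss over the $4m$ points $x_a^i$, minus $\phi(\theta\Delta/2)$. For $x$ uniform in $Q$ and $C_1$ large,
$$\mathbb E\,e_\omega(x)\le b_0\theta\eta/2+\varepsilon/w\le b_0\theta\eta.\tag{5}$$

**Step 3: Different words need different predictors.** If two points with labels $y,y'$ are within $2\delta$, their midpoint $z$ lies in both perturbation balls. Since $\phi$ is convex, increasing and 1-Lipschitz, any predictors $g,g'$ satisfy
$$\phi(|g(z)-y|)+\phi(|g'(z)-y'|)\ge2\phi(|y-y'|/2)-|g(z)-g'(z)|.\tag{6}$$
Within one word, match $x_a^1$ with $x_a^2$ and $x_a^3$ with $x_a^4$. Matched points are within $2\delta$, and their labels differ by $\theta\Delta$. Hence $e_\omega(x)\ge0$.

Take a Gilbert–Varshamov code. By (5), Markov's inequality and averaging, there is one $x\in Q$ such that $e_\omega(x)\le2b_0\theta\eta$ for at least half of the codewords. Fix this $x$ and keep those words.

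Consider two kept words $\omega,\omega'$. At a site where they agree, use the matching above for each. At a site where they differ, call the two quadruples $v^1,\dots,v^4$ and $\bar v^1,\dots,\bar v^4$. In Family I, let the first be the one with symbol 1. Use the matching
$$(v^1,\bar v^3),\quad(v^2,\bar v^4),\quad(\bar v^1,\bar v^2),\quad(v^3,v^4).$$
The first two pairs are *cross pairs*. In Family I their length is $\Delta+\eta/2=2\delta$. In Family II their squared length is
$$(\Delta+\eta)^2+\rho^2|\omega_a+\omega_a'|^2\le(\Delta+\eta)^2+3\rho^2=4\delta^2 .$$
In both families their labels differ by at least $\theta(\Delta+\eta/2)$.

We have $\phi'\ge1/20$ on $[\theta\Delta/2,1]$. Each cross pair therefore gains at least $\theta\eta/40$ in (6). At least $m/2$ of the $4m$ pairs are cross pairs. Let $Z$ be the set of midpoints of all possible cross pairs for our fixed $x$. Summing (6) gives
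$$4b_0\theta\eta\ge e_\omega(x)+e_{\omega'}(x)\ge\theta\eta/320-\max_Z|g_\omega-g_{\omega'}|.$$
It follows that
$$\max_Z|g_\omega-g_{\omega'}|\ge\theta\eta/400.\tag{7}$$

**Step 4: Classification.** In both families take $Q=Q_0$. Keep only the sites with $a_1=0$ and the pieces of types 1 and 3. Now $w\asymp\eta$. Put $Y=\mathbf 1\{X_1>-\delta\}$.

A type 1 point and a type 3 point of the same word differ by more than $\Delta+b_0\eta$ in the first coordinate. By (4) they are more than $2\delta$ apart, so $R^*=0$.

Let $e_\omega(x)$ be the average adversarial loss of $g_\omega$ over the $2m$ points. For $C_1$ large, $\mathbb E\,e_\omega(x)\le\varepsilon/w\le1/100$. As before, fix $x$ with $e_\omega(x)\le1/50$ for half of the codewords. Two such words have at least $m/4$ cross pairs $(v^1,\bar v^3)$ with opposite labels. If $\mathbf 1\{g_\omega\ge1/2\}$ and $\mathbf 1\{g_{\omega'}\ge1/2\}$ agreed on $Z$, every such pair would contain an error. This would give $e_\omega(x)+e_{\omega'}(x)\ge1/8$, a contradiction. So these indicators are pairwise distinct on $Z$.

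**Step 5: Counting.** Every $\varepsilon$-sufficient class thus contains $\exp(cm\log\#\Sigma)$ distinct predictors. The order of $m\log\#\Sigma$ is at least as follows.

| | Family I | Family II |
|---|---|---|
| Regression | $\eta^{-1}r^{1-d}\asymp\varepsilon^{-(d+1)/2}$ | $Dr^{-d}\asymp D\varepsilon^{-d/(2\beta)}$ |
| Classification | $r^{1-d}\asymp\varepsilon^{-(d-1)/2}$ | $Dr^{1-d}\asymp D\varepsilon^{-(d-1)/(2\beta)}$ |

The larger entry in each row is at least $cN$. After unused neurons, channels and layers are deleted, a network is described by the positions and values of its nonzero parameters. This takes $O(S(b+\log(SD)))$ bits, which proves Theorem 5.

For Theorem 3, use Family I with $d=D$. Here $m\asymp N_0$ and $\#Z\le2m$. By (7) and Step 4, the functions $(z,y)\mapsto\mathbf 1\{g(z)\ge y\}$ produce $\exp(cN_0)$ patterns on $O(m/\varepsilon)$ pairs $(z,y)$.

Since $D$ is constant, it suffices to consider ReLU networks of size $O(S)$ and depth $O(L)$. There are $\exp(O(S\log S))$ such architectures, and each has pseudodimension $O(SL\log S)$ (Bartlett et al., 2019). Sauer's lemma bounds the number of patterns by $\exp(O(SL\log S\log(1/\varepsilon)))$. This proves Theorem 3. ∎

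### D.2 Proof of Theorem 6

Let $r$ be small and $\rho=c_1r^\beta$. Let the sites be the $m$ points of $4r\mathbb Z^d\cap[0,\delta/10]^d$. Fix $\chi\in C_c^\infty((-1,2)^d)$ equal to 1 on $[0,1]^d$. For $\omega\in\{0,1\}^m$ put
$$\psi(x)=\rho\sum_a\omega_a\chi((x-a)/r),\qquad x\in\mathbb R^d .$$
Take $\mathcal M_0$ together with its reflection in the hyperplane $x_{d+1}=\delta+\rho/4$. Apply the shear $z\mapsto z+\psi(z_1,\dots,z_d)e_{d+1}$.

For small $c_1$, each component has reach at least $\tau$. One lies on or below the graph of $\psi$, and the other on or above the graph of $\psi+2\delta+\rho/2$. Their distance is therefore at least
$$\frac{2\delta+\rho/2}{\sqrt{1+C\rho^2/r^2}}>2\delta\ge2\tau,$$
where we used $\rho^2/r^2\le c_1\rho$. So their union has reach at least $\tau$ and satisfies Assumption 3 for large $H$.

Let $X$ be uniform on the $2m$ flat pieces of the two facing sheets over the cubes $a+[0,r]^d$. Its density is bounded independently of $r$. Label the lower pieces 0 and the upper pieces 1. Then $R^*=0$.

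Where two words differ, the lower piece of one lies at distance $2\delta-\rho/2$ directly below the upper piece of the other. For any $g$ and any standard loss, the adversarial losses at two such matched points sum to at least $1/4$. For two words of a Gilbert–Varshamov code, the two risks of $g$ therefore sum to at least $\frac1{2m}\cdot\frac m4\cdot\frac14=\frac1{32}$. Each $g$ thus has risk below $1/64$ for at most one codeword. Choose $r$ so that the code is larger than $\mathcal G$. ∎

## E Proofs of Lemmas

### E.1 Proof of Lemma 1

(i) By (G2) and (G3), the unit tangent bundle is covered by $C_\gamma$ sets of diameter at most $\gamma$. It suffices to treat the part of $\mathcal N_\kappa(A)$ in one such set, for a small constant $\gamma$. Fix $(x_0,\nu_0)$ in that part. Let $W=T_{x_0}\mathcal M\cap\nu_0^\perp$, which has dimension $d-1$, and let $\lambda=1/(8\kappa)\le\tau/8$.

For two elements $(x,\nu),(x',\nu')$, put $\xi=x-x'$ and $\zeta=\nu-\nu'$. By definition,
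$$\langle\nu,\xi\rangle\ge-\kappa|\xi|^2,\qquad\langle\nu',\xi\rangle\le\kappa|\xi|^2.\tag{8}$$
Thus $\langle\zeta,\xi\rangle\ge-2\kappa|\xi|^2$, and
$$|\xi+\lambda\zeta|^2\ge\tfrac12|\xi|^2+\lambda^2|\zeta|^2\ge\tfrac14(|\xi|+\lambda|\zeta|)^2 .$$
The components orthogonal to $W$ obey four bounds.

- By (8), $|\langle\nu_0,\xi\rangle|\le(\kappa+1)\gamma|\xi|$.
- By (G1) and (G2), $|P_{x_0}^\perp\xi|\le2\gamma|\xi|/\tau$.
- Since $\langle\nu+\nu',\zeta\rangle=0$, we have $|\langle\nu_0,\zeta\rangle|\le\gamma|\zeta|$.
- Since $P_x^\perp\zeta=(P_x-P_{x'})\nu'$, (G2) gives $|P_{x_0}^\perp\zeta|\le(|\xi|+\gamma|\zeta|)/\tau$.

The component of $\xi+\lambda\zeta$ orthogonal to $W$ therefore has norm at most $(\frac18+C_\kappa\gamma)(|\xi|+\lambda|\zeta|)$. For small $\gamma$, its component in $W$ has norm at least $\frac14(|\xi|+\lambda|\zeta|)$.

Projecting $x+\lambda\nu$ onto $W$ thus maps an $h$-separated set to a $c_\kappa h$-separated subset of a bounded ball in $W$. Such a set has at most $C_\kappa h^{1-d}$ points.

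(ii) For $x'\in A$, minimality gives $\langle z-x,x'-x\rangle\le|x'-x|^2/2$. By (G1), $|\langle P_x^\perp(z-x),x'-x\rangle|\le|x'-x|^2$. Subtract and divide by $|P_x(z-x)|\ge a$. Finally, $a\le2\tau$ ensures $2/a\ge1/\tau$. ∎

### E.2 Proof of Lemma 2

We may assume that $A$ is closed and nonempty. Let $\varphi=\operatorname{dist}(\cdot,A)$ on $\mathcal M$. Suppose $\varphi(x)=s\in[\delta/2,\delta+\tau]$, and let $z\in A$ be nearest to $x$. Since $\delta+\tau<2\tau$, (G1) gives
$$|P_x(z-x)|\ge s\sqrt{1-s^2/(4\tau^2)}\ge cs .$$

The function $|\cdot-z|$ touches $\varphi$ from above at $x$. Hence $|\nabla\varphi(x)|\ge c$ whenever $\varphi$ is differentiable at $x$.

Moreover, $x$ is a nearest point to $z$ in the level set $\{\varphi=s\}$. By both parts of Lemma 1, this level set is covered by $Ch^{1-d}$ balls of radius $h$ for every $h\le1$. Its $(d-1)$-dimensional Hausdorff measure is therefore at most $C$. The coarea formula for the Lipschitz function $\varphi$ gives the claim. ∎

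### E.3 Proof of Lemma 3

Choose $f$ with $\mathcal E(f)\le t$, and put $y_k=(k-\frac12)/q$. Let $U_k$ be the closure of $\{x\in\mathcal X:f\ge y_k\text{ on }B_\delta(x)\}$. Define
$$V_k=\{x\in\mathcal X:\operatorname{dist}(x,U_k)\ge2\delta+3t\},$$
$$W_k=\{x\in\mathcal X:2\delta\le\operatorname{dist}(x,U_k)<2\delta+3t\}.$$
The sets are nested as required, and Lemma 2 gives $\mathbb P(X\in W_k)\le Ct$.

If $f<y_k$ on $B_\delta(x)$, this ball misses every $\delta$-ball on which $f\ge y_k$. Hence $x\in V_k\cup W_k$.

In classification, suppose $f$ has zero adversarial loss at $(x,y)$. If $y=1$ then $x\in U_1$, and if $y=0$ then $x\in V_1\cup W_1$. By (1), $g$ also has zero loss there unless $x\in W_1$. Thus $R(g)\le R(f)+Ct$.

In regression, let $f^-$ and $f^+$ be the infimum and supremum of $f$ on $B_\delta(x)$. Counting levels in (1) shows that, on this ball,
$$f^--\frac1{2q}\le g\le f^++\frac1{2q}+\frac1q\sum_k\mathbf 1_{W_k}(x).$$
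By continuity and quasi-convexity, $\ell(\cdot,y)$ is bounded on $[f^-,f^+]$ by the adversarial loss of $f$ at $(x,y)$. The Lipschitz property then gives $R(g)\le R(f)+1/(2q)+Ct$. ∎

### E.4 Proof of Lemma 4

Choose $x\in U$ with $|z-x|\le\delta'$. Put $\gamma=|z-p'|^2-\delta'^2$ and $e=|z-p|^2-\delta'^2$. The triangle inequality gives $\gamma\ge2\delta t$. It suffices to show $e<\gamma/2$.

Suppose instead that $e\ge\gamma/2$. Since $|x-p'|$ and $|p-p'|$ are at least $2\delta'$, the parallelogram identity gives
$$|2z-x-p'|^2\le2\gamma\le4e,\qquad|2z-p-p'|^2\le2e+2\gamma\le6e .$$
Thus $|x-p|\le4.5\sqrt e$. Since $|z_0-p|\le|z_0-x|$,
$$e\le|z-p|^2-|z-x|^2\le2\langle z-z_0,x-p\rangle\le9h\sqrt e .$$
Hence $e\le81h^2<\delta t\le\gamma/2$, a contradiction. ∎

### E.5 Proof of Lemma 5

Put $\gamma=1-\delta/\tau$, $a=\gamma\delta/2$, $\kappa=2/a$ and $h=c\sqrt t$. Assume $t\le\gamma\delta$. Let $T(U)$ consist of the base points of a maximal $h$-separated subset of $\mathcal N_\kappa(U)$, together with a maximal $(\gamma\delta/3)$-separated subset of $U$. Part (i) follows from Lemma 1(i) and (G3).

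For (ii), let $x\in U$ be nearest to $z$. We find $p\in T(U)$ and $e\ge\delta t$ such that, for all admissible $p'$,
$$|z-p|^2\le|z-x|^2+e,\qquad|z-p'|^2\ge|z-x|^2+2e.\tag{9}$$
This implies $G\ge e$. Since $|z-x|\le\delta$ and $|p-p'|\ge2\delta$, it also implies
$$\Big|z-\frac{p+p'}2\Big|^2=|z-p|^2+\frac G2-\frac{|p-p'|^2}4\le e+\frac G2\le2G .$$

*Case 1: $|P_x(z-x)|\ge a$.* By Lemma 1(ii), $(x,\nu)\in\mathcal N_\kappa(U)$, where $\nu$ is the direction of $P_x(z-x)$. Choose a net element $(p,\nu_p)$ within $h$ of it. Then
$$\langle\nu,x-p\rangle=\langle\nu-\nu_p,x-p\rangle+\langle\nu_p,x-p\rangle\le(1+\kappa)h^2 .$$
Using (G1) for the normal component of $z-x$, we get
$$|z-p|^2-|z-x|^2=|p-x|^2+2\langle z-x,x-p\rangle\le\big(2+2\delta(1+\kappa)\big)h^2\le\delta t .$$
Also $|z-p'|\ge\delta+t$. So (9) holds with $e=\delta t$.

*Case 2: $|P_x(z-x)|<a$.* Choose $p\in T(U)$ within $\gamma\delta/3$ of $x$. Then $|z-p|^2\le|z-x|^2+\gamma\delta^2$. Put $s=|p'-x|\ge2\delta$. By (G1),
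$$|z-p'|^2-|z-x|^2\ge s^2-2as-\frac\delta\tau s^2\ge\frac\gamma2s^2\ge2\gamma\delta^2 .$$
So (9) holds with $e=\gamma\delta^2$. ∎

### E.6 Proof of Lemma 6

For $0\le i\le2J$, take a $2^{-i}$-net $O_i\subset T$ with at most $C2^{id_*}$ points. For $p\in T$, choose a nearest $o\in O_i$, and let $p_i$ be the orthogonal projection of $p$ onto $E_o$. By (G4), $|p-p_i|\le C2^{-\beta i}$.

Let $F_i$ be the span of all $E_o$ with $o\in O_0\cup\dots\cup O_i$, and let $\Pi_i$ be the orthogonal projection onto $F_i$. These spaces are nested, and
$$\dim F_i\le C2^{id_*},\qquad|(I-\Pi_i)p'|\le C2^{-\beta i}\quad(p'\in T).$$
Define
$$\tilde p=p_J+\sum_{i=J+1}^{2J}\Pi_{2J-i}(p_i-p_{i-1}).$$
Then
$$p-\tilde p=(p-p_{2J})+\sum_{i=J+1}^{2J}(I-\Pi_{2J-i})(p_i-p_{i-1}).$$
Summing norms gives the first bound in (3). For the second, move each projection onto $p'$. The $i$-th summand contributes at most $C2^{-\beta i}2^{-\beta(2J-i)}=C4^{-\beta J}$. The first term contributes at most $CH4^{-\beta J}$.

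It remains to describe the three matrices. Fix an orthonormal basis of each $E_o$.

1. The first computes the coordinates of $\Pi_Jz$ in an orthonormal basis adapted to $F_0\subset\dots\subset F_J$. It has at most $CD2^{Jd_*}$ entries.
2. The second computes $\langle\Pi_Jz,v\rangle$ for each basis vector $v$ of $E_o$ with $o\in O_J$. For $J<i\le2J$, it also computes $\langle\Pi_{2J-i}z,v\rangle$ for each basis vector $v$ of $E_o$ with $o\in O_i\cup O_{i-1}$. Each value of $i$ needs at most $C2^{id_*}2^{(2J-i)d_*}=C4^{Jd_*}$ entries, and so does the first group.
3. The third forms each $\langle z,\tilde p\rangle$ from $O(J)$ of these numbers, using the coordinates of $p_J,\dots,p_{2J}$ as coefficients.

The entries of the first two matrices are bounded by 1, and those of the third by $2H$. ∎
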